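\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lnu}{\underline{\nu}}
\newcommand{\unu}{\overline{\nu}}

\begin{document}

\begin{center}
{\large \bf A L\'evy type theorem for norms of sums of i.i.d.\\ Banach space valued random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Let $S_n$ be the partial sums of i.i.d.\ copies of a random variable $X$ with values in a real separable Banach space. Suppose that, for some vectors $z_n$ and numbers $b_n>0$, the real random variables $\|S_n-z_n\|/b_n$ converge in distribution to a nonconstant limit $W$. We assume nothing about the geometry of the space or the tightness of $(S_n-z_n)/b_n$. We prove that $\{b_n\}$ is regularly varying with index $1/\alpha$ for some $0<\alpha\le 2$, and that one of two alternatives holds. Either $\alpha=2$ and $W$ is distributed as $\sup_j|G_j|$ for a Gaussian sequence $\{G_j\}$, or, for some $c>0$,
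\[
n\PP(\|X\|>tb_n)\to ct^{-\alpha}~~\mbox{for all}~t>0
\qquad\mbox{and}\qquad
\PP(W>t)\sim ct^{-\alpha}~~\mbox{as}~t\to\infty .
\]
As the space, the summands and the normalization vary, every almost surely finite Gaussian supremum occurs. For $1<\alpha\le2$, the tails near infinity that occur in the second alternative are exactly those of the form $ct^{-\alpha}+O(t^{-\alpha-1})$. We give applications to the weak law of large numbers and to symmetric random variables in Hilbert space.

\vskip 0.3cm

\noindent {\bf Running Head}: Limit laws for norms of sums

\section{Introduction and the main results}

The following notation is used throughout. The space $(\BB,\|\cdot\|)$ is a real separable Banach space, and $\BB_1^*$ is the closed unit ball of its dual. The $\BB$-valued random variables $\{X,X_n;~n\ge1\}$ are independent and identically distributed (i.i.d.), and $S_n=\sum_{i=1}^nX_i$. The truncated weak variance of $X$ is
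\[
H(x)=\sup_{f\in\BB_1^*}\Var\big(f(X)I\{\|X\|\le x\}\big),\quad x>0 .
\]
The letter $R$ denotes a Rademacher variable independent of all other variables present, $[x]$ is the integer part of $x$, and $\to_d$ is convergence in distribution. Gaussian sequences need not be centered. A positive sequence $\{b_n;~n\ge1\}$ is {\it regularly varying with index} $\beta$ if $b_{[\lambda n]}/b_n\to\lambda^\beta$ for every $\lambda>0$.

If $(S_n-z_n)/b_n$ has a nondegenerate limit in distribution, then the limit is stable with some index $\alpha\in(0,2]$ and $\{b_n\}$ is regularly varying with index $1/\alpha$. If $\alpha<2$, the tail of $\|X\|$ is regularly varying as well. On the line this theory goes back to L\'evy (1937); see Feller (1971). For Banach spaces see Kumar and Mandrekar (1972), de Acosta (1977), Araujo and Gin\'e (1979), and Marcus and Woyczy\'nski (1979). The hypothesis includes tightness of the normalized sums. In infinite dimensions tightness is hard to verify and often fails, while many questions concern only the real random variable $\|S_n-z_n\|$.

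One such question comes from Li, Liang, and Rosalsky (2017). Put
\[
\gamma_n=n\EE\big(XI\{\|X\|\le b_n\}\big).
\]
They showed that if $\BB$ is of stable type $p\in[1,2)$ and $b_n/n^{1/p}$ is nondecreasing, then either $\|S_n-\gamma_n\|/b_n\to0$ in probability, or $\limsup_n\PP(\|S_n-\gamma_n\|>\lambda b_n)>0$ for all $\lambda>0$. This leads us to ask what the distribution of the norm can converge to, and under which normings, in an arbitrary space.

Limit theorems for norms that bypass convergence of the vectors are known in special settings; see Schlather (2001), Chernozhukov, Chetverikov, and Kato (2014), and Kabluchko, Marynych, and Raschel (2024). We know of no converse valid in a general space. The classical convergence of types argument is not available, because the law of $\|S_n\|$ does not determine the law of $\|S_{2n}\|$. Nevertheless, the following theorem holds.

\begin{theorem}\label{main}
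Let $z_n\in\BB$ and $b_n>0$, $n\ge1$. Suppose that
\begin{equation}\label{conv}
\frac{\|S_n-z_n\|}{b_n}\to_d W ,
\end{equation}
where the real random variable $W$ is not almost surely (a.s.) constant. Then $\{b_n\}$ is regularly varying with index $1/\alpha$ for some $\alpha\in(0,2]$, and exactly one of the following statements holds.

{\bf (i)}~~We have $\alpha=2$ and, for some $\sigma\in(0,\infty)$,
\[
n\PP(\|X\|>tb_n)\to0~~\forall~t>0,\qquad \frac{nH(b_n)}{b_n^2}\to\sigma^2 .
\]
Moreover, $W$ is distributed as $\sup_j|G_j|$ for a Gaussian sequence $\{G_j;~j\ge1\}$ with $\sup_j\Var G_j=\sigma^2$.

{\bf (ii)}~~For some $c\in(0,\infty)$,
\begin{equation}\label{tailX}
n\PP(\|X\|>tb_n)\to ct^{-\alpha}~~\forall~t>0
\end{equation}
and, as $t\to\infty$,
\begin{equation}\label{tailW}
\PP(W>t)=ct^{-\alpha}+O\big(t^{-\alpha-1}\,\EE\min\{W,t\}\big).
\end{equation}
\end{theorem}

The remainder in \eqref{tailW} is $O(t^{-\alpha-1})$ for $\alpha>1$, $O(t^{-2}\log t)$ for $\alpha=1$, and $O(t^{-2\alpha})$ for $\alpha<1$. In particular, every limit with a finite second moment is a Gaussian supremum. So no exponential law, and no nondegenerate law with bounded support, is a limit in \eqref{conv}.

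The second theorem goes in the opposite direction.

\begin{theorem}\label{converse}
{\bf (i)}~~For every a.s.\ bounded Gaussian sequence $\{G_j\}$ there are a separable space $\BB$, a symmetric $X$, and $z_n$, $b_n$ such that \eqref{conv} holds with $W=\sup_j|G_j|$.

{\bf (ii)}~~Let $0<\alpha\le2$ and $c>0$, and let $\rho$ have the Fr\'echet law $\PP(\rho\le t)=\exp(-ct^{-\alpha})$, $t>0$. There are a symmetric $c_0$-valued $X$ and $b_n$ such that $\|S_n\|/b_n\to_d\rho$.

{\bf (iii)}~~Let $1<\alpha\le2$ and $c>0$, and let $W_0\ge0$ satisfy $\PP(W_0>t)=ct^{-\alpha}+O(t^{-\alpha-1})$. For every sufficiently large constant $A$ there are a $c_0$-valued $X$ and $z_n$, $b_n$ such that \eqref{conv} holds with $W=\max\{W_0,A\}$.

{\bf (iv)}~~Suppose in {\bf (iii)} that $\alpha<2$ and that $W_0$ has a density $c\alpha t^{-\alpha-1}+O(t^{-\alpha-2})$ near infinity. Then, for every sufficiently large $A$, some translate of $\max\{W_0,A\}$ is the limit in distribution of $\|S_n\|/n^{1/\alpha}$ for a symmetric $X$ in a suitable separable space.
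\end{theorem}

\begin{remark}
The two theorems identify all the limit laws of the first kind. For $1<\alpha\le2$ they also identify all the tails near infinity of limit laws of the second kind. Among the latter laws are integer valued ones, and ones with tail $ct^{-2}$. We do not describe the whole law in the second alternative, nor all the possible tails when $\alpha\le1$.
\end{remark}

\begin{remark}
Constant limits must be excluded from Theorem~\ref{main}, even when the constant is positive and $z_n=0$. In $\ell_1$ let $X=Re_J$, where $\{e_j\}$ is the unit vector basis and $\PP(J=j)=p_j$. Put $b_n=\EE\|S_n\|$. Then $b_n$ is of the order of $\sum_j\min\{np_j,\sqrt{np_j}\}$, and $\Var\|S_n\|\le n$ by the Efron--Stein inequality. For each $k\ge1$, spread a mass proportional to $2^{-(2k)!}$ uniformly over a new set of $2^{(2k+1)!}$ indices. Then $b_n/\sqrt n\to\infty$, so $\|S_n\|/b_n\to1$ in probability. But $\log b_n/\log n$ has both $1/2$ and $1$ as limit points, so $\{b_n\}$ is not regularly varying.
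\end{remark}

Theorems~\ref{main} and~\ref{converse} are proved in Sections 2 and 3. Section 4 contains two applications.

\section{Proof of Theorem 1.1}

We shall use the following known results. For (F3)--(F5) see Ledoux and Talagrand (1991), Proposition 6.8, Section 3.1, and Theorem 3.18, respectively.

\begin{itemize}
\item[(F1)] (Montgomery-Smith (1993)) For i.i.d.\ summands and $t>0$,
\[
\PP\Big(\max_{k\le n}\|S_k\|>t\Big)\le9\,\PP(\|S_n\|>t/30).
\]
\item[(F2)] (Petrov (1995, Chapter 2)) For nondegenerate real i.i.d.\ summands there is a constant $C$ such that $\PP(|S_n-x|\le r)\le C(r+1)/\sqrt n$ for all $n$, $x$, and $r\ge0$.
\item[(F3)] (Hoffmann-J{\o}rgensen) Let $T$ be a finite sum of independent symmetric random variables of norm at most $\delta$. If $\PP(\|T\|>t)\le1/648$, then $\EE\|T\|^4\le C(\delta^4+t^4)$, where $C$ is an absolute constant.
\item[(F4)] An a.s.\ bounded Gaussian sequence $\{G_j\}$ has bounded means and variances, and
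\[
\lim_{t\to\infty}t^{-2}\log\PP\Big(\sup_j|G_j|>t\Big)=-\frac1{2\sup_j\Var G_j}\in[-\infty,0).
\]
\item[(F5)] (Sudakov) If $(G_1,\dots,G_k)$ is a centered Gaussian vector with $\EE(G_j-G_l)^2\ge s^2$ for $j\ne l$, then $s\sqrt{\log k}\le C\,\EE\max_jG_j$, where $C$ is an absolute constant.
\end{itemize}

The first lemma is a form of the one big jump principle. Its upper bound is the stopping time argument of Hoffmann-J{\o}rgensen (1974). For related estimates for infinitely divisible processes see Rosi\'nski and Samorodnitsky (1993).

\begin{lemma}\label{jump}
Let $Y_1,\dots,Y_n$ be i.i.d.\ $\BB$-valued random variables with sum $T$. Put
\[
T^*=\max_{1\le j\le k\le n}\|Y_j+\dots+Y_k\|,\qquad q(s)=9\,\PP(\|T\|>s/60).
\]
Then, for all $s,t>0$, we have $\PP(T^*>s)\le q(s)$,
\begin{equation}\label{up}
\PP\Big(\|T\|>t+2s,~\max_i\|Y_i\|\le t\Big)\le q(s)^2,
\end{equation}
and
\begin{equation}\label{low}
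\PP(\|T\|>t)\ge\big(1-2q(s)\big)\,n\PP(\|Y_1\|>t+2s).
\end{equation}
\end{lemma}

\noindent{\it Proof}~~The first assertion follows from (F1). On the event in \eqref{up}, let $j$ be the first index with $\|Y_1+\dots+Y_j\|>s$. This norm is at most $s+t$, so $\|Y_{j+1}+\dots+Y_n\|>s$. Summing over $j$ and using independence gives \eqref{up}.

Let $E_i$ be the event that $\|Y_i\|>t+2s$ and that every sum over an interval of indices not containing $i$ has norm at most $s$. These events are disjoint, and each implies $\|T\|>t$. By independence, $\PP(E_i)\ge(1-2q(s))\PP(\|Y_1\|>t+2s)$. This gives \eqref{low}.~$\Box$

\vskip 0.3cm

Part (i) of the next lemma is a standard variance bound (compare Boucheron, Lugosi, and Massart (2013, Chapter 11)). Part (ii) turns orthogonality into approximate independence. Its proof uses the differential equation method of Tikhomirov (1980), with convexity taking the place of smoothness.

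\begin{lemma}\label{convex}
Let $V_1,\dots,V_n$ be i.i.d.\ centered $\BB$-valued random variables with $\|V_i\|\le\delta\le1$ and with sum $T$. Put $\sigma(T)=\sup_{f\in\BB_1^*}(\EE f(T)^2)^{1/2}$. Let $\Psi:\BB\to\RR$ be convex and $1$-Lipschitz.

{\bf (i)}~~We have $(\Var\Psi(T))^{1/2}\le\sigma(T)+(2\delta\,\EE\|T\|)^{1/2}$.

{\bf (ii)}~~Let $\eta_i$ be centered real random variables such that the pairs $(V_i,\eta_i)$ are i.i.d., $|\eta_i|\le\delta$, and $\EE(\eta_iV_i)=0$. Suppose that $\zeta=\sum_{i=1}^n\eta_i$ has variance $1$. Then, for every real $u$,
\[
\Big|\EE\big(e^{\ii u\zeta}\Psi(T)\big)-e^{-u^2/2}\,\EE\Psi(T)\Big|
\le C_u\,\delta\,\big(1+\EE\|T\|+\EE|\Psi(T)|\big),
\]
where $C_u$ depends only on $u$.
\end{lemma}

\noindent{\it Proof}~~Put $T'=T-V_1$. Let $g\in\BB_1^*$ be a subgradient of $\Psi$ at $T'$, chosen as a weak$^*$ measurable function of $T'$. Write
\[
\Psi(T)=\Psi(T')+g(V_1)+D,\qquad 0\le D\le2\delta .
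\]
By convexity,
\[
\frac1n\sum_{j=1}^n\Psi(T-V_j)\ge\Psi(T-T/n)\ge\Psi(T)-\|T\|/n .
\]
Since $\EE g(V_1)=0$, taking expectations gives $n\EE D\le\EE\|T\|$.

Part {\bf (i)}. The Efron--Stein inequality gives $\Var\Psi(T)\le n\EE(g(V_1)+D)^2$. It remains to note that $n\EE g(V_1)^2\le\sigma(T)^2$ and $n\EE D^2\le2\delta\,\EE\|T\|$.

Part {\bf (ii)}. Put $\chi(u)=\EE(e^{\ii u\zeta}\Psi(T))$ and $\zeta'=\zeta-\eta_1$. Then
\[
-\ii\chi'(u)=n\EE\big(\eta_1e^{\ii u\zeta'}\Psi(T)\big)
+n\EE\big(\eta_1(e^{\ii u\eta_1}-1)e^{\ii u\zeta'}\Psi(T)\big).
\]
Because $\EE\eta_1=0$ and $\EE(\eta_1V_1)=0$, the first term equals $n\EE(\eta_1e^{\ii u\zeta'}D)$. Its modulus is at most $\delta\,\EE\|T\|$. In the second term we may replace $\Psi(T)$ by $\Psi(T')$ at a cost of at most $|u|\delta$. By independence, the result is the product of
\[
n\EE\big(\eta_1(e^{\ii u\eta_1}-1)\big)\qquad\mbox{and}\qquad\EE\big(e^{\ii u\zeta'}\Psi(T')\big).
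\]
The first factor has modulus at most $|u|$ and is within $u^2\delta$ of $\ii u$. The second is within $\delta+|u|\delta\,\EE|\Psi(T)|$ of $\chi(u)$. Hence
\[
|\chi'(u)+u\chi(u)|\le C(1+u^2)\,\delta\,\big(1+\EE\|T\|+\EE|\Psi(T)|\big).
\]
Integrating the derivative of $e^{u^2/2}\chi(u)$ completes the proof.~$\Box$

\vskip 0.3cm

The third lemma handles uniformly small summands. Its last step is in the spirit of the natural modification of Tsirelson (1976).

\begin{lemma}\label{gauss}
Let $n$ run through an infinite set of positive integers. Let $T_n$ be a sum of $n$ i.i.d.\ centered $\BB$-valued random variables of norm at most $\delta_n$, where $\delta_n\to0$. Suppose that $x_n\in\BB$ and $\|T_n-x_n\|\to_dW$. Then $W$ is distributed as $\sup_j|G_j|$ for a Gaussian sequence $\{G_j\}$, and $\sigma(T_n)^2\to\sup_j\Var G_j$.
\end{lemma}

\noindent{\it Proof}~~The difference between $T_n$ and an independent copy is bounded in probability. By (F3) and Jensen's inequality, $\sup_n\EE\|T_n\|^4<\infty$. It follows that $\{x_n\}$ is bounded. By (F4), the number $\sup_j\Var G_j$ is determined by the law of $\sup_j|G_j|$. It is therefore enough to prove the lemma along a subsequence of any given subsequence, and we pass to subsequences freely.

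{\it Step 1. Extraction of Gaussian coordinates.} For each $n$ we define recursively numbers $s_{n,k}$, functionals $g_k,f_k$, vectors $h_k$, and operators $Q_k$. The dependence of the last four on $n$ is suppressed. Let $Q_0$ be the identity. Given $Q_{k-1}$, put $s_{n,k}=\sigma(Q_{k-1}T_n)$. By weak$^*$ compactness there is $g_k\in\BB_1^*$ with $\EE g_k(Q_{k-1}T_n)^2=s_{n,k}^2$. Put
\[
f_k=\frac{g_k\circ Q_{k-1}}{s_{n,k}},\qquad h_k=\EE\big(f_k(T_n)T_n\big),\qquad
Q_kx=x-\sum_{l=1}^kf_l(x)h_l ,
\]
with $f_k=0$ if $s_{n,k}=0$.

This is the Gram--Schmidt procedure. The nonzero variables $f_l(T_n)$ are orthonormal in $L_2$. For every functional $g$, the variable $g(Q_kT_n)$ is the component of $g(T_n)$ orthogonal to $f_1(T_n),\dots,f_k(T_n)$. Hence $s_{n,k}$ is nonincreasing in $k$, and
\begin{equation}\label{orth}
\EE\big(f_l(T_n)Q_kT_n\big)=0~~(l\le k),\qquad
\Big\|\sum_{l=1}^ky_lh_l\Big\|\le\sigma(T_n)|y|~~(y\in\RR^k),
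\end{equation}
where $|y|$ is the Euclidean norm.

We may assume that $s_{n,k}\to s_k$ for every $k$. Write $\sigma=s_1=\lim\sigma(T_n)$, and let $k^*\in\{0,1,\dots,\infty\}$ be the number of positive $s_k$. Below, $k$ is finite and $k\le k^*$. By induction on $k$, the norms of $f_k$ and $Q_k$ stay bounded as $n\to\infty$. By Lindeberg's theorem and a diagonal argument, we may assume that
\[
\big(\|T_n-x_n\|,~(f_l(T_n))_{l\le k^*}\big)\to_d\big(W,~(Z_l)_{l\le k^*}\big)
\]
in the product topology, where the $Z_l$ are independent standard normal variables.

The variables $g_1(T_n),\dots,g_k(T_n)$ have mutual $L_2$ distances at least $s_{n,k}$, and they are bounded by $\|T_n\|$. Their subsequential joint limits are Gaussian. So (F5) gives $s_k\sqrt{\log k}\le C\sup_n\EE\|T_n\|$, and $s_k\to0$ as $k\to\infty$.

{\it Step 2. Conditioning on $k$ coordinates.} Consider the seminorms
\[
(y,s)\mapsto\EE\Big\|\sum_{l=1}^ky_lh_l+s(Q_kT_n-x_n)\Big\|
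\]
on $\RR^k\times\RR$. We may assume that, for every $k$, they converge pointwise as $n\to\infty$ to a seminorm $N_k$. Put $F_k(y)=N_k(y,1)$ and $Z^k=(Z_1,\dots,Z_k)$. By \eqref{orth}, $N_k(y,0)\le\sigma|y|$, so $F_k$ is $\sigma$-Lipschitz. We claim that
\begin{equation}\label{cond}
\EE(W\mid Z^k)=F_k(Z^k),\qquad\EE\big(W-F_k(Z^k)\big)^2\le s_{k+1}^2 .
\end{equation}

To prove this, put $\zeta_n=(f_1(T_n),\dots,f_k(T_n))$ and
\[
U_n(y)=\Big\|\sum_{l=1}^ky_lh_l+Q_kT_n-x_n\Big\|,\quad y\in\RR^k .
\]
The function $U_n$ is $\sigma(T_n)$-Lipschitz, and $U_n(\zeta_n)=\|T_n-x_n\|$. Fix $y$. The summands of $Q_kT_n$ are uniformly small, so Lemma~\ref{convex} (i) gives $\limsup_n\Var U_n(y)\le s_{k+1}^2$. By \eqref{orth} and Lemma~\ref{convex} (ii), for all $a\in\RR^k$ and $r\in\RR$,
\[
\EE\big(e^{\ii a\cdot\zeta_n}(U_n(y)-r)_+\big)-e^{-|a|^2/2}\,\EE(U_n(y)-r)_+\to0 .
\]
The fourth moments of $U_n(y)$ are bounded. It follows that the two components of every subsequential limit of $(\zeta_n,U_n(y))$ are independent.

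Now let $\Gamma$ be a cube of diameter $d$ that contains $y$. On the event $\{\zeta_n\in\Gamma\}$ we have $|U_n(\zeta_n)-U_n(y)|\le\sigma(T_n)d$. Passing to the limit, we obtain
\[
\big|\EE(W\mid Z^k\in\Gamma)-F_k(y)\big|\le\sigma d,\qquad
\EE\big((W-F_k(y))^2\mid Z^k\in\Gamma\big)\le(s_{k+1}+\sigma d)^2 .
\]
Applying these bounds to finer and finer dyadic partitions of $\RR^k$ proves \eqref{cond}.

{\it Step 3. Representation as a supremum.} If $k^*<\infty$, then $W=N_{k^*}(Z^{k^*},1)$ by \eqref{cond}. A seminorm on $\RR^{k^*+1}$ is a countable supremum of moduli of linear forms. Hence $W=\sup_j|G_j|$ with $\Var G_j\le\sigma^2$.

Suppose that $k^*=\infty$. By \eqref{cond}, $\{F_k(Z^k)\}$ is a martingale that converges to $W$ a.s. By continuity, $F_k(y)=\EE F_{k+1}(y,Z_{k+1})$ for all $y$. Jensen's inequality and homogeneity then give
\begin{equation}\label{mono}
N_{k+1}\big((y,0),s\big)\le N_k(y,s).
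\end{equation}
Let $\mathcal C$ be the set of pairs $(a,m)\in\RR^{\mathbb N}\times\RR$ such that
\[
\Big|\sum_{l=1}^ka_ly_l+ms\Big|\le N_k(y,s)\quad\mbox{for all}~k,y,s .
\]
For such pairs $\sum_la_l^2\le\sigma^2$ and $|m|\le\EE W$. Choose a sequence $(a^j,m_j)$ that is dense in $\mathcal C\subseteq\ell_2\times\RR$, and put
\[
G_j=m_j+\sum_la_l^jZ_l,\qquad W^*=\sup_j|G_j| .
\]
Then $W^*\le W$ a.s. We show that $\EE W^*\ge\EE W$.

Fix $y\in\RR^k$. For each $q\ge k$, choose a linear form on $\RR^{q+1}$ that is dominated by $N_q$ and agrees with $N_q$ at $((y,0,\dots,0),1)$. By \eqref{mono}, any coordinatewise limit point of these forms belongs to $\mathcal C$. Hence
\[
\sup_{(a,m)\in\mathcal C}\Big(\sum_{l=1}^ka_ly_l+m\Big)\ge\lim_{q\to\infty}F_q(y,0,\dots,0),
\]
where the sequence on the right is nonincreasing. Conditioning $W^*$ on $Z^k$, we get
\begin{equation}\label{star}
\EE W^*\ge\lim_{q\to\infty}\EE F_q(Z^k,0,\dots,0).
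\end{equation}

The function $\psi_q(v)=\EE F_q(v_1Z_1,\dots,v_qZ_q)$ on $\RR^q$ is convex, even in each variable, and smooth near $(1,\dots,1)$, where it equals $\EE W$. Let $d_l\ge0$ be its $l$th partial derivative at that point. By the martingale property, $d_l$ does not depend on $q\ge l$. Convexity and the triangle inequality give
\[
\EE W+\sum_{l=1}^qd_l\le\EE F_q(2Z^q)\le2\,\EE F_q(Z^q)+F_q(0)\le3\,\EE W ,
\]
so $\sum_ld_l<\infty$. By convexity again,
\[
\EE F_q(Z^k,0,\dots,0)\ge\EE W-\sum_{l>k}d_l .
\]
Letting $k\to\infty$ in \eqref{star} gives $\EE W^*\ge\EE W$, and so $W=W^*$ a.s.

In both cases $\sup_j\Var G_j\le\sigma^2$. If $\sigma>0$, the inequality $\|T_n-x_n\|\ge g_1(T_n)-\|x_n\|$ yields $W\ge\sigma Z_1-\sup_n\|x_n\|$. By (F4), $\sup_j\Var G_j=\sigma^2$.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 1.1}~~Since $W$ is not constant, $f(X)$ is nondegenerate for some $f\in\BB_1^*$. By (F2) and \eqref{conv},
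\begin{equation}\label{sqrt}
\liminf_{n\to\infty}b_n/\sqrt n>0 .
\end{equation}
For $t>0$ put
\[
\tau(t)=\PP(W>t),\qquad\theta(t)=9\tau(t/61),\qquad\nu_n(t)=n\PP(\|X\|>tb_n),
\]
and let $\lnu(t)$ and $\unu(t)$ be the lower and upper limits of $\nu_n(t)$ as $n\to\infty$.

{\it Step 1. Comparison of $\tau$ with $\lnu$ and $\unu$.} This step uses only \eqref{conv} and $b_n\to\infty$. Put
\[
Y_{n,i}=\frac{X_i-z_n/n}{b_n},\quad1\le i\le n .
\]
By Lemma~\ref{jump}, $\max_i\|Y_{n,i}\|$ is bounded in probability. Since $X_1/b_n\to0$, the sequence $z_n/(nb_n)$ is bounded. Hence $\max_{i\le n}\|X_i\|/b_n$ is bounded in probability. Also $\EE\min\{\|X\|/b_n,r\}\to0$ for every $r>0$. These two facts give $\|S_n\|/(nb_n)\to0$ in probability, and therefore
\begin{equation}\label{center}
z_n/(nb_n)\to0 .
\end{equation}
Apply Lemma~\ref{jump} to the $Y_{n,i}$ and let $n\to\infty$. For all $s,t>0$ we obtain
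\begin{equation}\label{A}
\tau(t+3s)\le\lnu(t)+\theta(s)^2
\end{equation}
and, provided $\theta(s)<1/2$,
\begin{equation}\label{B}
\big(1-2\theta(s)\big)\,\unu(t+3s)\le\tau(t).
\end{equation}
In particular,
\begin{equation}\label{B2}
\unu(4t)\le2\tau(t)\quad\mbox{for all large}~t .
\end{equation}

{\it Step 2. A doubling property.} We show that if $W$ is unbounded, then there is an integer $k\ge2$ such that
\begin{equation}\label{doubling}
\lnu(t)\le k\lnu(2t)\quad\mbox{and}\quad\unu(t)\le k\unu(2t)\quad\forall~t>0 .
\end{equation}
Fix $s$ with $\theta(s)<1/2$. Both $\PP(W<s)$ and $\PP(W>5s)$ are positive. Consider the independent block sums $S_{jn}-S_{(j-1)n}$, $1\le j\le k$. If $k$ is large enough, then for all large $n$ the following event has probability greater than $1/2$: one block sum is within $sb_n$ of $z_n$, and another is at distance more than $5sb_n$ from $z_n$. On this event two block sums differ by more than $4sb_n$ in norm.

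Now let $m\ge kn$ and apply the first assertion of Lemma~\ref{jump} to the $Y_{m,i}$. The centering cancels in the difference of two blocks of equal length. So, for large $m$, with probability greater than $1/2$ any two of the block sums differ by at most $2sb_m$. Hence $b_m\ge2b_n$ whenever $n$ is large and $m\ge kn$. For such pairs $\nu_m(t)\le(m/n)\nu_n(2t)$. The choices $m=kn$ and $n=[m/k]$ give \eqref{doubling}.

{\it Step 3. The case where $\lnu$ vanishes identically.} There are numbers $\epsilon_n\to0$ such that $\nu_n(\epsilon_n)\to0$ along a subsequence. Put $X_{n,i}=X_iI\{\|X_i\|\le\epsilon_nb_n\}$ and
\[
T_n=\frac1{b_n}\sum_{i=1}^n(X_{n,i}-\EE X_{n,i}),\qquad x_n=\frac{z_n-n\EE X_{n,1}}{b_n}.
\]
Then $\|T_n-x_n\|\to_dW$ along the subsequence. By Lemma~\ref{gauss}, $W$ is distributed as $\sup_j|G_j|$. Since $W$ is not constant, $\sigma^2=\sup_j\Var G_j$ is positive. By (F4), $W$ is unbounded and $\tau$ decreases faster than any power. So \eqref{doubling} and \eqref{B2} give, for every $t>0$,
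\[
\unu(t)\le k^j\,\unu(2^jt)\le2k^j\tau(2^{j-2}t)\to0\quad\mbox{as}~j\to\infty .
\]
Thus $\nu_n(t)\to0$ for all $t>0$, and the construction above can be carried out along the full sequence. Lemma~\ref{gauss} now gives $nH(\epsilon_nb_n)/b_n^2\to\sigma^2$.

For $0<x\le y$ we have
\begin{equation}\label{Hinc}
\big|H(y)^{1/2}-H(x)^{1/2}\big|\le y\,\PP(\|X\|>x)^{1/2}.
\end{equation}
It follows that $nH(b_n)/b_n^2\to\sigma^2$. Let $\lambda>0$ and $m=[\lambda n]$. Applying \eqref{Hinc} to the smaller and the larger of $b_m$ and $b_n$, we get
\[
\frac{b_m}{\sqrt m}-\frac{b_n}{\sqrt n}=o\Big(\frac{\max\{b_m,b_n\}}{\sqrt n}\Big).
\]
Hence $b_m/b_n\to\sqrt\lambda$, and {\bf (i)} holds.

{\it Step 4. The case where $\lnu(t_0)>0$ for some $t_0$.} We assume this for the rest of the proof. Let $q\ge2$ be an integer. By \eqref{sqrt}, $b_{qn}\ge q^{1/3}b_n$ for infinitely many $n$. For these $n$ we have $\nu_n(q^{1/3}t_0)\ge\nu_{qn}(t_0)/q$. Hence $\unu$ is positive everywhere, and \eqref{B2} shows that $W$ is unbounded. So \eqref{doubling} holds. In particular $\lnu$ is positive everywhere, and it is finite for large $t$ by \eqref{B2}.

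Put $L(t)=\tau(t)/\lnu(t)$. Taking $s=t=64x$ in \eqref{A} and using \eqref{doubling}, we find that for all large $x$,
\[
L(256x)\le k^2+81k^8\tau(x)L(x)\le k^2+\tfrac12L(x).
\]
Since $L$ is locally bounded, it is bounded near infinity. By \eqref{doubling}, it follows that $\theta(\epsilon t)^2=o(\lnu(t))$ as $t\to\infty$, for every $\epsilon>0$. Now take $s=\epsilon t$ in \eqref{A} and \eqref{B}. For every $\kappa>1$ we obtain
\begin{equation}\label{D}
\tau(\kappa t)\le\kappa\,\lnu(t)\quad\mbox{and}\quad\unu(\kappa t)\le\kappa\,\tau(t)\quad\mbox{for all large}~t .
\end{equation}

{\it Step 5. Regular variation.} Let $\underline\alpha$ and $\overline\alpha$ be the lower and upper limits of $-\log\tau(t)/\log t$ as $t\to\infty$. By \eqref{D} and \eqref{doubling}, $\overline\alpha<\infty$.

Let $m,n\to\infty$ along any sequence of pairs for which $m/n\to\lambda\in(1,\infty)$ and $b_m/b_n\to r\in[0,\infty]$. The identity $\nu_m(t)=(m/n)\nu_n(tb_m/b_n)$ shows that
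\[
\lnu(t)\le\lambda\unu(r_1t)~~\mbox{if}~0<r_1<r,\qquad
\lambda\lnu(r_2t)\le\unu(t)~~\mbox{if}~r_2>r .
\]
Since $\lnu>0$ and $\unu$ vanishes at infinity, the first inequality forces $r<\infty$. Combine the two inequalities with \eqref{D}, taking $\kappa$ close to $1$. For all large $t$ we get
\begin{align}
\tau(r_1t)&\ge\tau(t)/\lambda_1\quad\mbox{if}~0<r_1<r~\mbox{and}~\lambda_1>\lambda,\label{it1}\\
\tau(r_2t)&\le\tau(t)/\lambda_2\quad\mbox{if}~r_2>r~\mbox{and}~1<\lambda_2<\lambda.\label{it2}
\end{align}
Inequality \eqref{it2} forces $r_2>1$, and iterating it gives $\underline\alpha\ge\log\lambda_2/\log r_2$. Since $\underline\alpha<\infty$, we conclude that $r>1$ and $\underline\alpha\ge\log\lambda/\log r$. Iterating \eqref{it1} with $1<r_1<r$ gives $\overline\alpha\le\log\lambda/\log r$.

Thus $\alpha=\underline\alpha=\overline\alpha$ belongs to $(0,\infty)$ and $r=\lambda^{1/\alpha}$. The number $\alpha$ depends only on the law of $W$, so the limit point $r$ is unique. Therefore
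\begin{equation}\label{RV}
b_m/b_n\to\lambda^{1/\alpha}\quad\mbox{whenever}~n\to\infty~\mbox{and}~m/n\to\lambda>1 .
\end{equation}
Interchanging $m$ and $n$ gives the same for $0<\lambda<1$. So $\{b_n\}$ is regularly varying with index $1/\alpha$, and $\alpha\le2$ by \eqref{sqrt}.

Let $s,t>0$ and $0<\lambda<(t/s)^\alpha$, $\lambda\ne1$. If $m/n\to\lambda$, then eventually $sb_m\le tb_n$, and so $(m/n)\nu_n(t)\le\nu_m(s)$. The choices $m=[\lambda n]$ and $n=[m/\lambda]$ give $\lambda\unu(t)\le\unu(s)$ and $\lambda\lnu(t)\le\lnu(s)$. Let $\lambda\uparrow(t/s)^\alpha$. As $s$ and $t$ are arbitrary, both $t^\alpha\unu(t)$ and $t^\alpha\lnu(t)$ are constant. The constants lie in $(0,\infty)$ by Step 4 and \eqref{B2}. Letting $\kappa\downarrow1$ in \eqref{D} shows that they have a common value $c$ and that $\tau(t)\sim ct^{-\alpha}$. This proves \eqref{tailX}.

{\it Step 6. The remainder.} Let $t>0$ be a continuity point of $\tau$, and put $W_{n,i}=\|\sum_{j\ne i}Y_{n,j}\|$. By \eqref{center}, $W_{n,1}\to_dW$, and $n\PP(\|Y_{n,1}\|>x)\to cx^{-\alpha}$ uniformly for $x\ge t/3$. Also $W_{n,1}$ is independent of $Y_{n,1}$.

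If the sum of the $Y_{n,i}$ has norm greater than $t$, then either all $\|Y_{n,i}\|\le t/3$, or $\|Y_{n,i}\|>\max\{t/3,t-W_{n,i}\}$ for some $i$. By \eqref{up},
\[
\tau(t)\le\theta(t/3)^2+c\,\EE\big(\max\{t/3,t-W\}\big)^{-\alpha}.
\]
In the other direction, Bonferroni's inequality for the events $\{\|Y_{n,i}\|>t+W_{n,i}\}$ gives
\[
\tau(t)\ge c\,\EE(t+W)^{-\alpha}-c^2t^{-2\alpha}.
\]
Each of the two expectations is $t^{-\alpha}+O(t^{-\alpha-1}\EE\min\{W,t\})$. The other terms are $O(t^{-2\alpha})$. They are absorbed in this remainder because $\EE\min\{W,t\}\ge t\tau(t)\sim ct^{1-\alpha}$. By right continuity, \eqref{tailW} holds for all large $t$, and {\bf (ii)} is proved. The two alternatives clearly exclude each other.~$\Box$

\section{Proof of Theorem 1.2}

Parts (ii)--(iv) place the large values of $X$ on many different coordinates. This device is familiar from counterexamples to the central limit theorem; see, e.g., Pisier and Zinn (1978). In Parts (iii) and (iv) we arrange in addition that, at time $n$, the norm is attained on a block of coordinates reserved for that time. We write $o_{\PP}(1)$ for terms that tend to $0$ in probability.

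\vskip 0.3cm

\noindent{\it Proof of Theorem 1.2}~~Part {\bf (i)}. Write $G_j=m(j)+\sum_lh_l(j)Z_l$, where the $Z_l$ are independent standard normal variables and the series converges in $L_2$. By (F4), $m$ and the $h_l$ belong to $\ell_\infty$, and $\EE W<\infty$. Let $\BB$ be the closed span of $m$ and the $h_l$ in $\ell_\infty$. Let $\xi$ be an integer valued variable, independent of the $Z_l$, with $\PP(\xi\ge k)=k^{-2}$ for $k\ge1$. Put
\[
X=\xi\sum_{l\le\xi}Z_lh_l,\qquad b_n=\sqrt{n\log(n+1)},\qquad z_n=-b_nm .
\]
Given $\xi_1,\dots,\xi_n$, the variable $\|S_n-z_n\|/b_n$ is distributed as
\[
W_n=\Big\|m+\sum_lv_{n,l}Z_lh_l\Big\|,\quad\mbox{where}\quad
v_{n,l}=\Big(\frac1{b_n^2}\sum_{i=1}^n\xi_i^2I\{\xi_i\ge l\}\Big)^{1/2}\le v_{n,1}.
\]
Since $\PP(\xi^2>x)\sim1/x$, the weak law in Feller (1971, Section VII.7) gives $v_{n,l}\to1$ in probability for every $l$. By passing to a.s.\ convergent subsequences, we may treat the $v_{n,l}$ as deterministic.

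The $j$th coordinate of the vector defining $W_n$ tends to $G_j$ in $L_2$. Hence $\EE(W-W_n)_+\to0$. Adding an independent centered Gaussian sequence and using Jensen's inequality, we also have
\[
\EE W_n\le\EE\sup_j\big|m(j)+v_{n,1}(G_j-m(j))\big|\to\EE W .
\]
Therefore $W_n\to W$ in $L_1$, which proves Part {\bf (i)}.

The other parts share the following construction. Choose a positive integer valued $\xi$ and norming constants such that
\[
\begin{array}{lll}
\PP(\xi>x)\sim cx^{-\alpha},&b_n=n^{1/\alpha}&\mbox{if}~\alpha<2,\\[1mm]
\PP(\xi>x)\sim8cx^{-2}(\log x)^3,&b_n=n^{1/2}(\log(n+1))^{3/2}&\mbox{if}~\alpha=2 .
\end{array}
\]
Then $\rho_n=\max_{i\le n}\xi_i/b_n\to_d\rho$. Put $K_n=3\log_2n$, so that $K_n\sqrt n=o(b_n)$.

Let $\mathcal I=\{(k,l);~k\ge1,~1\le l\le2^k\}$, and write $|j|=k$ for $j=(k,l)$. Given $\xi$, let $J$ be uniform on $\{j\in\mathcal I;~|j|=\xi\}$. Then $p_j=\PP(J=j)\le2^{-|j|}$. Let $M_{n,j}$ be the number of $i\le n$ with $J_i=j$. We have
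\begin{equation}\label{collision}
\PP\big(M_{n,j}\ge2~\mbox{for some}~j~\mbox{with}~|j|>K_n\big)\le n^2\sum_{|j|>K_n}p_j^2\le\frac1n .
\end{equation}

Part {\bf (ii)}. Let $X=R\xi e_J\in c_0(\mathcal I)$. The coordinates of $S_n$ with $|j|\le K_n$ have total second moment at most $nK_n^2=o(b_n^2)$. Together with \eqref{collision}, this gives $\|S_n\|/b_n=\rho_n+o_{\PP}(1)$.

Part {\bf (iii)}. Let $h\ge0$ be a nondecreasing function on $(0,\infty)$ such that $h(\rho)$ is distributed as $W_0$. Since $\alpha>1$, both $\PP(\rho>t)$ and $\PP(W_0>t)$ are $ct^{-\alpha}+O(t^{-\alpha-1})$. Hence $h(r)-r$ is bounded. Fix $A>\sup_r|h(r)-r|$ and put
\[
u(r)=(h(r)-A)_+,\qquad u_m(x)=b_m\,u(x/b_m),\quad m\ge1 .
\]
The function $u$ is nondecreasing and vanishes near $0$, and
\begin{equation}\label{ubounds}
r-2A\le u(r)\le r .
\end{equation}
Define $X\in c_0(\mathbb N\times\mathcal I)$ by $X(m,j)=u_m(|j|)I\{J=j\}$.

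Choose $L_n\ge K_n$ with $n\PP(\xi>L_n)\to0$. Then choose $L_n'\ge n$ such that $u_m(L_n)=0$ for all $m>L_n'$. Let $D_n$ be the finite set $\{(m,j);~m\le L_n',~|j|\le L_n\}$. With probability tending to $1$, $S_n$ is supported in $D_n$. Let $z_n$ vanish outside $D_n$, and on $D_n$ put
\[
z_n(m,j)=np_ju_m(|j|)I\{|j|\le K_n\}+
\begin{cases}-Ab_n,&m=n,\\ \phantom{-}Ab_n,&m\ne n.\end{cases}
\]
Write $y_{m,j}=u_m(|j|)I\{M_{n,j}\ge1\}/b_n$. We have $u_m(|j|)\le|j|$ and $\EE\sum_j(M_{n,j}-np_j)^2\le n$. By these bounds and \eqref{collision}, uniformly on $D_n$,
\[
\frac{(S_n-z_n)(m,j)}{b_n}=o_{\PP}(1)+
\begin{cases}y_{m,j}+A,&m=n,\\ y_{m,j}-A,&m\ne n.\end{cases}
\]
Now $\max_jy_{n,j}=u(\rho_n)$. Also $0\le y_{m,j}\le\rho_n$, so \eqref{ubounds} gives $|y_{m,j}-A|\le A+u(\rho_n)$. Therefore
\[
\frac{\|S_n-z_n\|}{b_n}=A+u(\rho_n)+o_{\PP}(1)=\max\{h(\rho_n),A\}+o_{\PP}(1).
\]
The function $h$ has at most countably many discontinuities, and $\rho$ has no atoms. Part {\bf (iii)} follows.

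Part {\bf (iv)}. Keep the notation of Part {\bf (iii)}. Comparing the densities of $\rho$ and $W_0$ shows that, near infinity, $h$ is locally Lipschitz with $h'(r)=1+O(1/r)$ almost everywhere. So, for large $A$, the function $u$ is Lipschitz and $u(x)-xu'(x)$ is essentially bounded. The last expression, at $x=r/s$, is the derivative of $s\mapsto su(r/s)$. Together with \eqref{ubounds}, this gives a constant $C$ such that
\begin{equation}\label{persp}
su(r/s)-u(r)\le C\min\{1,|s-1|\}\quad\forall~r,s>0 .
\end{equation}
Put $A'=C/(1-2^{1-\alpha})$.

Let $\BB_m=c_0(\mathcal I)\oplus\RR^{2^m}$ with the norm $\|x\|_\infty+\|y\|_{(m)}$, where $\|y\|_{(m)}$ is the sum of the $m$ largest moduli of the coordinates of $y$. Let $\BB$ be the $c_0$-sum of the spaces $\BB_m$. Let $J^{(m)}$ be uniform on $\{1,\dots,2^m\}$, and put
\[
X=R\,\Big(u_m(\xi)e_J,~\frac{A'b_m}m\,e_{J^{(m)}}\Big)_{m\ge1}.
\]
This variable is symmetric, and it takes values in $\BB$ because $b_m/m\to0$.

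As in Part {\bf (ii)}, the first component of the $m$th block of $S_n/b_n$ has norm $u_m(b_n\rho_n)/b_n+o_{\PP}(1)$, uniformly in $m$. With probability at least $1-2/n$, the values $J_1^{(m)},\dots,J_n^{(m)}$ are distinct for every $m>K_n$. For these $m$, the second component of the $m$th block of $S_n$ then has norm $A'b_m\min\{1,n/m\}$. For $m\le K_n$ we use $\|y\|_{(m)}\le m|y|$. The norms of these second components have total second moment at most $A'^2n\sum_{m\le K_n}b_m^2=o(b_n^2)$. Hence
\[
\frac{\|S_n\|}{b_n}=\sup_{m\ge1}\phi_n(b_m/b_n)+o_{\PP}(1),\qquad
\phi_n(s)=su(\rho_n/s)+A'\min\{s,s^{1-\alpha}\}.
\]
Since
\[
1-\min\{s,s^{1-\alpha}\}\ge(1-2^{1-\alpha})\min\{1,|s-1|\},
\]
\eqref{persp} gives $\phi_n(s)\le\phi_n(1)$. So the supremum is attained at $m=n$, and $\|S_n\|/b_n\to_dA'+u(\rho)$. This limit is distributed as a translate of $\max\{W_0,A\}$.~$\Box$

\section{Two applications}

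We first return to the dichotomy of Li, Liang, and Rosalsky (2017). If the norm is assumed to converge in distribution, a precise version of it holds in every separable Banach space.

\begin{theorem}\label{wlln}
Let $b_n>0$, and suppose that $b_n/n^{1/p}$ is nondecreasing for some $0<p<2$. Suppose that $\|S_n-\gamma_n\|/b_n\to_dW$. Then the limit
\[
c=\lim_{n\to\infty}n\PP(\|X\|>b_n)
\]
exists and is finite. If $c=0$, then $W$ is constant. If $c>0$, then $\{b_n\}$ is regularly varying with index $1/\alpha$ for some $0<\alpha\le p$, and $\PP(W>\lambda)\sim c\lambda^{-\alpha}$ as $\lambda\to\infty$.
\end{theorem}

\begin{remark}
If $1\le p<2$ and $\BB$ is of stable type $p$, then the constant in the case $c=0$ is zero, by Corollary 3.2 of Li, Liang, and Rosalsky (2017).
\end{remark}

The second application is a necessary and sufficient condition for convergence of the norm in Hilbert space, for symmetric summands. Let $\BB$ be a separable Hilbert space with orthonormal basis $\{e_l\}$. Let $Z=\{Z_l\}$ be a sequence of independent standard normal variables, independent of $\{X,X_n;~n\ge1\}$. Put
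\[
\langle X,Z\rangle=\sum_l\langle X,e_l\rangle Z_l,\qquad
\Lambda_n=n\,\EE\Big(1-\cos\frac{\langle X,Z\rangle}{b_n}~\Big|~Z\Big).
\]

\begin{theorem}\label{hilbert}
Let $X$ be a symmetric random variable in a separable Hilbert space, let $b_n>0$, and let $W\ge0$ be nonconstant. Then $\|S_n\|/b_n\to_dW$ if and only if $\{b_n\}$ is regularly varying with index $1/\alpha$ for some $\alpha\in(0,2]$ and $\Lambda_n\to_d\Lambda$ for a random variable $\Lambda\ge0$ satisfying
\begin{equation}\label{laplace}
\EE e^{-\lambda W^2/2}=\EE e^{-\lambda^{\alpha/2}\Lambda}\quad\forall~\lambda>0 .
\end{equation}
\end{theorem}

\begin{remark}
For $\alpha<2$, \eqref{laplace} says that $W^2$ is distributed as $2\Lambda^{2/\alpha}\Theta$, where $\Theta$ is a standard positive $(\alpha/2)$-stable variable independent of $\Lambda$. Thus $W$ has no atoms in $(0,\infty)$. The limits in Theorem~\ref{converse} (iv) also come from symmetric summands without centering, and they do have such an atom. So the class of limit laws depends on the geometry of the space.
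\end{remark}

\vskip 0.2cm

\noindent{\it Proof of Theorem 4.1}~~If $W$ is not constant, Theorem~\ref{main} applies. Since $b_{2n}/b_n\ge2^{1/p}$, we have $\alpha\le p<2$. So alternative {\bf (ii)} holds, and $c>0$.

If $W$ is constant, Step 1 of the proof of Theorem~\ref{main} remains valid, and \eqref{B2} gives $\unu(t)=0$ for some $t$. Choose an integer $k$ with $k^{1/p}\ge t$, and let $n=[m/k]$. Then $b_m\ge tb_n$, and so $\nu_m(1)\le(m/n)\nu_n(t)\to0$ as $m\to\infty$. Hence $c=0$.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 4.2}~~By Theorem~\ref{main}, in both directions we may assume that $\{b_n\}$ is regularly varying with index $1/\alpha$. We use the classical identity $e^{-\|x\|^2/2}=\EE e^{\ii\langle x,Z\rangle}$. Given $Z$, the variables $\langle X_i,Z\rangle$ are i.i.d.\ and symmetric. Therefore
\[
\EE\exp\Big(-\frac{\|S_m\|^2}{2b_n^2}\Big)=\EE\Big(1-\frac{\Lambda_n}n\Big)^m .
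\]
We have $0\le\Lambda_n/n\le2$ and $\Lambda_n/n\to0$ a.s. Also $|(1-x)^m-e^{-mx}|\le1/m$ for $0\le x\le1$. Fix $s>0$, and let either $m=[sn]$ or $n=[m/s]$. Then $m/n\to s$ and $b_m/b_n\to s^{1/\alpha}$, and it follows that
\[
\EE\exp\Big(-\frac{s^{2/\alpha}\|S_m\|^2}{2b_m^2}\Big)-\EE e^{-s\Lambda_n}\to0 .
\]
By the continuity theorem for Laplace transforms, the choice $m=[sn]$ proves necessity, and the choice $n=[m/s]$ proves sufficiency.~$\Box$

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item Araujo, A., and Gin\'e, E. 1979. On tails and domains of attraction of stable measures in Banach spaces. {\it Trans. Amer. Math. Soc.} {\bf 248}:105-119.

\item Boucheron, S., Lugosi, G., and Massart, P. 2013. {\it Concentration Inequalities: A Nonasymptotic Theory of Independence.} Oxford Univ. Press, Oxford.

\item Chernozhukov, V., Chetverikov, D., and Kato, K. 2014. Gaussian approximation of suprema of empirical processes. {\it Ann. Statist.} {\bf 42}:1564-1597.

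\item de Acosta, A. 1977. Asymptotic behavior of stable measures. {\it Ann. Probab.} {\bf 5}:494-499.

\item Feller, W. 1971. {\it An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed.} Wiley, New York.

\item Hoffmann-J{\o}rgensen, J. 1974. Sums of independent Banach space valued random variables. {\it Studia Math.} {\bf 52}:159-186.

\item Kabluchko, Z., Marynych, A., and Raschel, K. 2024. Random walks in the high-dimensional limit II: The crinkled subordinator. {\it Stochastic Process. Appl.} {\bf 176}:104428.

\item Kumar, A., and Mandrekar, V. 1972. Stable probability measures on Banach spaces. {\it Studia Math.} {\bf 42}:133-144.

\item Ledoux, M., and Talagrand, M. 1991. {\it Probability in Banach Spaces: Isoperimetry and Processes.} Springer-Verlag, Berlin.

\item L\'evy, P. 1937. {\it Th\'eorie de l'addition des variables al\'eatoires.} Gauthier-Villars, Paris.

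\item Li, D., Liang, H.-Y., and Rosalsky, A. 2017. A probability inequality for sums of independent Banach space valued random variables. arXiv:1703.07868.

\item Marcus, M. B., and Woyczy\'nski, W. A. 1979. Stable measures and central limit theorems in spaces of stable type. {\it Trans. Amer. Math. Soc.} {\bf 251}:71-102.

\item Montgomery-Smith, S. J. 1993. Comparison of sums of independent identically distributed random vectors. {\it Probab. Math. Statist.} {\bf 14}:281-285.

\item Petrov, V. V. 1995. {\it Limit Theorems of Probability Theory.} Clarendon Press, Oxford.

\item Pisier, G., and Zinn, J. 1978. On the limit theorems for random variables with values in the spaces $L_p$ $(2\le p<\infty)$. {\it Z. Wahrsch. Verw. Gebiete} {\bf 41}:289-304.

\item Rosi\'nski, J., and Samorodnitsky, G. 1993. Distributions of subadditive functionals of sample paths of infinitely divisible processes. {\it Ann. Probab.} {\bf 21}:996-1014.

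\item Schlather, M. 2001. Limit distributions of norms of vectors of positive i.i.d.\ random variables. {\it Ann. Probab.} {\bf 29}:862-881.

\item Tikhomirov, A. N. 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. {\it Theory Probab. Appl.} {\bf 25}:790-809.

\item Tsirelson, B. S. 1976. A natural modification of a random process and its application to stochastic functional series and Gaussian measures. {\it Zap. Nauchn. Sem. LOMI} {\bf 55}:35-63.

\end{enumerate}

\end{document}
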